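# Pessimistic Minimax Promise Planning: The Minimax Rate of Offline Equilibrium Learning for Every Coverage Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much coverage an offline dataset needs for learning a Nash equilibrium of a two-player zero-sum linear Markov game. A *coverage profile* specifies the Gram matrices of the data and the feature distributions of all unilateral deviations from an equilibrium. For every profile, we find the minimax duality gap up to logarithms and polynomial factors in the dimension and horizon. The rate is a new quantity, the *effective relative uncertainty*. It is the uncertainty of the mean feature plus a term that lies between the relative uncertainty of Zhong et al. (2022) and its square.

Our algorithm attains this rate with policies that remember one step and one bit. For Markov policies, the minimax rate on every profile is the relative uncertainty itself. Coverage of mean features, which suffices for a single agent, fails in games: an equilibrium can be verifiable at rate $K^{-1/2}$ from $K$ trajectories while every learner has a constant gap. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm attains the optimal rate.

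## 1 Introduction

Multi-agent reinforcement learning owes its best-known results to simulators that supply unlimited play. Offline learning replaces the simulator by a fixed log, and its basic question is what that log must contain.

For two-player zero-sum Markov games (MGs), Zhong et al. (2022) and Cui and Du (2022) showed that covering a Nash equilibrium (NE) is not enough, whereas covering all unilateral deviations from it is. With linear features $\phi_h$ and Gram matrices $\Lambda_h$, Zhong et al. measure this coverage by the *relative uncertainty* (RU), essentially the largest value of $\mathbb E\|\phi_h\|_{\Lambda_h^{-1}}$ over these deviations. They bound the duality gap of pessimistic minimax value iteration (PMVI) by a multiple of RU. They also exhibit games in which a gap of order RU is unavoidable, and conclude that low RU is necessary.

That lower bound concerns one family of tabular games, in which the min-player has no influence. It cannot exclude a weaker condition that happens to agree with RU on this family, and for a single agent such a condition exists. In linear Markov decision processes (MDPs), it suffices that the *mean uncertainty* (MU) $\|\mathbb E\phi_h\|_{\Lambda_h^{-1}}$ be small (Zanette et al., 2021). The two quantities agree up to a factor $\sqrt d$ in tabular problems, but in general MU can vanish while RU stays constant. Two questions are therefore unsettled:

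> (i) For an arbitrary pattern of coverage, what is the smallest duality gap that can be guaranteed?
>
> (ii) Is low relative uncertainty needed, or does mean coverage suffice, as it does for one agent?

We answer both.

- **A new rate.** We give an algorithm whose gap is controlled by the effective relative uncertainty
$$\mathrm{ERU}=\mathrm{MU}+\inf_{t\ge0}\Big\{t\cdot\mathrm{RU}+\sup\mathbb E\big(\|\phi_h\|_{\Lambda_h^{-1}}-t\big)_+\Big\}.$$
This can be as small as $\mathrm{RU}^2$. Under the usual second-moment coverage assumption, the coverage coefficient then multiplies only an $\epsilon^{-4/3}$ term of the sample complexity, and this exponent is optimal.

- **A lower bound for every profile.** Whatever the Gram matrices and feature distributions are, no algorithm can guarantee a gap below order $\mathrm{ERU}/d$. With Markov policies, none can go below order $\mathrm{RU}/\sqrt d$. Thus low RU is necessary in games, although it is unnecessary in MDPs.

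- **A computational barrier.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees a gap of order $\mathrm{ERU}+\mathrm{RU}^{1+c}$ for any $c>0$, even with polynomial prefactors.

In summary, ERU is the statistical limit of offline equilibrium learning, and RU is the limit for Markov policies.

### 1.1 Related Work

**Offline Markov games.** Cui and Du (2022) and Yan et al. (2024) treat tabular games. Xiong et al. (2023) sharpen the dimension and horizon factors for linear games under uniform coverage, keeping the norm inside the expectation. Zhang et al. (2023) handle general function approximation and can discount clearly suboptimal deviations, at the price of the log-cardinality of a policy class. Unilateral coverage remains the working assumption for corrupted data (Nika et al., 2024, 2026) and regularized games (Chen et al., 2026).

**Offline RL.** Jin et al. (2021) analyze pointwise pessimism in linear MDPs. Zanette et al. (2021), Gabbianelli et al. (2024), and Neu and Okolo (2024) obtain guarantees in terms of mean features. For bandits, optimality at a given data distribution is studied by Xiao et al. (2021), Li et al. (2022), and Di et al. (2027).

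**Borrowed ideas.** Vector-valued continuation promises come from repeated games (Abreu et al., 1990; Aumann and Maschler, 1995) and multi-objective stochastic games (Chen et al., 2013). Estimating a small correction to a baseline is the reference-advantage idea (Zhang et al., 2020; Xiong et al., 2023). We replace a confidence ball by a cross-polytope, as Dani et al. (2008) do. Our lower bound hides random labels in a large state space, as Foster et al. (2022) do. Our hardness gadget is modeled on sequential convexification (Balas et al., 1993).

**Comparison with Zhong et al. (2022).** We use their model and data assumption, and PMVI is the first stage of our algorithm. Their lower bound shows that RU is tight for some profile. Ours gives the rate for each profile, and the opponent is essential to it.

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Game

The game has horizon $H$, initial state $s_1$, and finite state and action sets $\mathcal S,\mathcal A_1,\mathcal A_2$. Our upper bounds do not depend on the sizes of these sets. At step $h$ the players simultaneously choose $a_h$ and $b_h$. They observe both actions, a reward in $[0,1]$ with mean $r_h(s_h,a_h,b_h)$, and a state $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h,b_h)$.

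A policy may use the history and private randomness. It is *Markov* if it draws each action afresh from a distribution that depends only on $(h,s_h)$. We write $V^{\pi,\nu}$ for the expected total reward when the max-player follows $\pi$ and the min-player follows $\nu$.

### 2.2 Linear Markov Game

**Assumption 2.1** (Linear MG; Xie et al., 2020). There are a known map $\phi(s,a,b)\in\mathbb R^d$ with $\|\phi\|\le1$ and unknown vectors $\theta_h,\mu_h(s')\in\mathbb R^d$ such that
$$r_h=\phi^\top\theta_h,\qquad \mathbb P_h(s'\mid\cdot)=\phi^\top\mu_h(s').$$
Writing $\mu_hg=\sum_{s'}\mu_h(s')g(s')$, we have $\|\theta_h\|\le2\sqrt d$, and $\|\mu_hg\|\le2\sqrt d$ whenever $|g|\le1$.

The factor 2 is a convenience, which appending zero coordinates to $\phi$ would remove.

### 2.3 Nash Equilibrium and Performance Metric

An NE is a pair $(\pi^*,\nu^*)$ of Markov policies that are mutual best responses from every step and state. Its value is $V^*$. Let $V^{\pi,*}=\inf_\nu V^{\pi,\nu}$ and $V^{*,\nu}=\sup_\pi V^{\pi,\nu}$, taken over all policies. The duality gap is
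$$\mathrm{SubOpt}(\pi,\nu)=V^{*,\nu}-V^{\pi,*}.$$

### 2.4 Offline Data Collecting Process

The dataset consists of tuples $(s_h^k,a_h^k,b_h^k,r_h^k,s_{h+1}^k)$ for $k\in[K]$ and $h\in[H]$.

**Assumption 2.2** (Compliance; Jin et al., 2021). Given $(s_h^i,a_h^i,b_h^i)_{i\le k}$ and $(r_h^i,s_{h+1}^i)_{i<k}$, the pair $(r_h^k,s_{h+1}^k)$ has the law that the game assigns to $(s_h^k,a_h^k,b_h^k)$ at step $h$.

### 2.5 Coverage Profiles and Additional Notation

Put $\phi_h=\phi(s_h,a_h,b_h)$, $\phi_h^k=\phi(s_h^k,a_h^k,b_h^k)$, $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$, and
$$\Lambda_h=I+\sum_k\phi_h^k(\phi_h^k)^\top,\qquad \hat\theta_h=\Lambda_h^{-1}\sum_k\phi_h^kr_h^k,\qquad \hat\mu_hg=\Lambda_h^{-1}\sum_k\phi_h^kg(s_{h+1}^k).$$
Operators and inequalities apply coordinatewise to vector-valued $g$. The letters $c,C$ denote positive absolute constants.

**Definition 2.3** (Coverage profile). A *profile* of dimension $d$ and size $K_0$ is a nonempty set $\mathcal C$ of pairs $(P,\Sigma)$. Here $P$ is a finitely supported distribution on the unit ball of $\mathbb R^d$, and $\Sigma=I+\sum_{k\le K_0}x_kx_k^\top$ for some points $x_k$ of that ball. With suprema over $(P,\Sigma)\in\mathcal C$, define
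$$\mathrm{MU}(\mathcal C)=\sup\|\mathbb E_Px\|_{\Sigma^{-1}},\quad \mathrm{RU}(\mathcal C)=\sup\mathbb E_P\|x\|_{\Sigma^{-1}},\quad \mathrm{Tail}_t(\mathcal C)=\sup\mathbb E_P(\|x\|_{\Sigma^{-1}}-t)_+ .$$

Given a game and a dataset, the profile of a Markov policy $\pi$ is
$$\mathcal C(\pi)=\{(\text{law of }\phi_h\text{ under }(\pi,\nu),\ \Lambda_h):\ h\in[H],\ \nu\text{ arbitrary}\}.$$
Define $\mathcal C(\nu)$ symmetrically, and let $\mathcal C(\pi^*,\nu^*)=\mathcal C(\pi^*)\cup\mathcal C(\nu^*)$. Zhong et al. sum over $h$ where we take a maximum, so their RU is within a factor $H$ of ours.

## 3 Pessimistic Minimax Promise Planning

Algorithm 1 gives pessimistic minimax promise planning (PMPP) for the max-player. To obtain $\hat\nu$, exchange the players and replace each reward $r$ by $1-r$.

> **Algorithm 1 (PMPP)**
>
> 1. Compute the baseline $(\underline Q_h,\underline V_h,\underline\pi_h)$ by (3.1).
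> 2. For each threshold $\tau$ and plan $W$, form the menus $\mathcal Z_h$ and selections $g_{h,\lambda}$ by (3.2)–(3.4). Keep $(\tau,W)$ if it is admissible in the sense of (3.5).
> 3. Choose a kept pair and $Z_1\in\mathcal Z_1(s_1)$ that maximize $\min_iZ_1^i$. If no pair was kept, set $Z_1=0$.
> 4. Output the policy $\hat\pi$ that acts as follows at step $h$.
>    - If $Z_h=0$, follow $\underline\pi$ for the rest of the episode.
>    - Otherwise, play $a_h\sim\psi$ for a $\psi$ with $\chi_h(s_h,\psi)=Z_h$. If $h<H$, draw $\lambda\sim\omega_h(s_h,a_h,b_h)$ and set $Z_{h+1}=g_{h+1,\lambda}(s_{h+1})$.

Given a confidence parameter $\beta\ge1$, set
$$\eta=(K+4d)^{-1/2},\qquad L=\lceil10dH/\eta\rceil,\qquad m=2dH,\qquad R=\sqrt dH\beta .$$
The map $\mathrm{rd}$ rounds each entry to the nearest multiple of $1/L$. Its only purpose is to make a union bound finite.

**Baseline.** The first stage is PMVI with rounded parameters. Let $U_h=\mathrm{rd}(\frac32\Lambda_h^{-1/2})$, $y_h=U_h\phi$, and $\Gamma_h=\|y_h\|$. Starting from $\underline V_{H+1}=0$, set
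$$
\begin{gathered}
w_h=\mathrm{rd}(\hat\theta_h+\hat\mu_h\underline V_{h+1}),\qquad
\underline Q_h=\mathrm{clip}_{[0,H-h+1]}(\phi^\top w_h-\beta\Gamma_h),\\
\underline V_h(s)=\max_{\psi\in\Delta(\mathcal A_1)}\min_b\mathbb E_{a\sim\psi}\underline Q_h(s,a,b),
\end{gathered}\tag{3.1}
$$
and let $\underline\pi_h(s)$ attain the maximum.

**Scenarios.** The second stage recovers value that pessimism has discarded. Let $A_h=\underline Q_h-\underline V_h$ and $\kappa_h=\phi^\top w_h-\underline Q_h$. The surplus of any policy pair over $\underline V_1(s_1)$ equals
$$\mathbb E\sum_h\big(A_h+\kappa_h+\langle y_h,\xi_h\rangle\big),$$
where $\xi=(\xi_h)_h\in\mathbb R^{dH}$ is a single unknown vector of regression errors. With high probability, $\xi$ lies in the convex hull of the *scenarios* $\xi^1,\dots,\xi^m$, which are $\pm R$ times the standard basis vectors.

For a threshold $\tau\in\{2,1,\frac12,\dots\}\cap[\eta,2]$, put $T=5HR\tau$ and
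$$\alpha_h=\frac{\tau}{\max\{\tau,\Gamma_h\}},\qquad c_h^i=A_h+\alpha_h\big(\kappa_h+\langle y_h,\xi_h^i\rangle\big).\tag{3.2}$$
The factor $\alpha_h$ caps the surplus that we try to recover. This makes the remaining regression targets small, so estimating them is cheap.

**Plans and promises.** A *plan* is a list of matrices $W_h\in\mathbb R^{d\times m}$, with $W_H=0$, such that the entries of $W_h/T$ are multiples of $1/L$ in $[-3\sqrt d,3\sqrt d]$. The vector $\phi^\top W_h$ is a guess of the future surplus in each scenario. A mixed action $\psi$ makes the *promise* $\chi_h(s,\psi)\in\mathbb R^m$ given by
$$\chi_h^i(s,\psi)=\min_b\mathbb E_{a\sim\psi}\big[c_h^i+(\phi^\top W_h)^i-4\beta T\Gamma_h\big](s,a,b).\tag{3.3}$$
Let $\mathcal L$ be the set of probability vectors in $\mathbb R^m$ whose entries are multiples of $1/L$. For $\lambda\in\mathcal L$, define the *menu* and the *selection*
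$$\mathcal Z_h(s)=\{0\}\cup\{\chi_h(s,\psi):\|\chi_h(s,\psi)\|_\infty\le T\},\qquad g_{h,\lambda}(s)=\operatorname*{argmax}_{Z\in\mathcal Z_h(s)}\langle\lambda,Z\rangle.\tag{3.4}$$
The menu is compact, and ties are broken lexicographically.

The pair $(\tau,W)$ is *admissible* if, for every $h<H$ and $(s,a,b)$, some distribution $\omega_h(s,a,b)$ on $\mathcal L$ satisfies
$$\mathbb E_{\lambda\sim\omega_h(s,a,b)}\big[\phi^\top\hat\mu_hg_{h+1,\lambda}\big]\ge\phi^\top W_h-3\beta T\Gamma_h\quad\text{at }(s,a,b).\tag{3.5}$$

**Remark 3.1** (Memory). Besides the current step and state, $\hat\pi$ needs only the previous state and actions, and one bit recording whether it has switched to $\underline\pi$.

**Remark 3.2** (Computation). The search over plans takes exponential time. Theorem 5.4 shows that polynomial time is out of reach unless $\mathrm{NP}=\mathrm{RP}$.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. Take $\zeta=\log(2dHK/p)$ and $\beta=cdH\sqrt\zeta$ with $c$ large enough. With probability at least $1-p$, every Markov policy $\pi$ satisfies, for $\mathcal C=\mathcal C(\pi)$,*
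$$V^{\pi,*}-V^{\hat\pi,*}\le Cd^{3/2}H^2\sqrt\zeta\,\mathrm{MU}(\mathcal C)+Cd^{5/2}H^5\zeta\,\inf_{t\ge0}\big\{t\,\mathrm{RU}(\mathcal C)+\mathrm{Tail}_t(\mathcal C)\big\}.$$
*On the same event, this bound holds for $V^{*,\hat\nu}-V^{*,\nu}$ with $\mathcal C=\mathcal C(\nu)$, for every Markov $\nu$.*

The proof is in Appendix A.

## 4 Sufficiency: Low Effective Relative Uncertainty

### 4.1 Effective Relative Uncertainty

**Definition 4.1.** The *effective relative uncertainty* of a profile is
$$\mathrm{ERU}(\mathcal C)=\mathrm{MU}(\mathcal C)+\inf_{t\ge0}\big\{t\,\mathrm{RU}(\mathcal C)+\mathrm{Tail}_t(\mathcal C)\big\}.$$

Adding the two bounds of Theorem 3.3 gives, for every NE,
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le Cd^{5/2}H^5\zeta\cdot\mathrm{ERU}(\mathcal C(\pi^*,\nu^*)).\tag{4.1}$$

For a single pair $(P,\Sigma)$, the infimum is a rescaled conditional value at risk (Rockafellar and Uryasev, 2000). It is the part of $\mathbb E_P\|x\|_{\Sigma^{-1}}$ contributed by the most uncertain features of total probability RU. Since $\mathrm{Tail}_t\ge(\mathrm{RU}-t)_+$, $\mathrm{Tail}_0=\mathrm{RU}$, and $\mathrm{MU}\le\mathrm{RU}\le1$, we have
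$$\mathrm{MU}+\mathrm{RU}^2\le\mathrm{ERU}\le2\,\mathrm{RU}.\tag{4.2}$$

### 4.2 Mean Coverage is Insufficient

For one agent, the second term of ERU can be dropped. For two, it cannot.

**Proposition 4.2.** *For every $n\ge1$ there is a family of linear MGs with $d=12$, $H=5$, at most 13 actions per player, and compliant data of $K=22n$ trajectories, with the following properties. Every game has an NE with $\mathrm{MU}(\mathcal C(\pi^*,\nu^*))\le n^{-1/2}$. Every algorithm has expected gap at least $c$ on some game, even if it outputs history-dependent policies.*

The same data would be enough to verify the equilibrium, if it were handed to the learner.

**Proposition 4.3.** *In the setting of Theorem 3.3, fix a Markov policy $\pi$ independently of the data. From $\pi$ and the data one can compute a number $\check V$ such that, with probability at least $1-p$,*
$$V^{\pi,*}-3\beta H\,\mathrm{MU}(\mathcal C(\pi))\le\check V\le V^{\pi,*}.$$
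*The symmetric statement holds for the min-player.*

Both propositions are proved in Appendix B, which also shows that the equilibria in Proposition 4.2 can be made unique by adding actions and two feature coordinates.

The mechanism is as follows. The opponent can push the mean feature in an uncovered direction. The equilibrium policy cancels the push by reading a label of the next state. The features do not show this label, and there are too many states to learn it, so a Markov learner cannot cancel the push.

A learner with memory can react to the opponent's action instead. The right size of its reaction, however, depends on transition probabilities that are themselves uncertain. It therefore pays a product of two uncertainties, which is the second term of ERU.

### 4.3 Interpretation of Theorem 3.3

**Moment conditions.** Write $\|\cdot\|_{L^q}$ for the $L^q$ norm under a policy pair.

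**Corollary 4.4.** *Let $q\in[1,\infty]$ and $C_0\le C_q\le K$. Suppose that, at every step, every unilateral deviation from some NE satisfies*
$$\|\mathbb E\phi_h\|_{\Lambda_h^{-1}}\le\sqrt{C_0/K},\qquad \big\|\,\|\phi_h\|_{\Lambda_h^{-1}}\big\|_{L^q}\le\sqrt{C_q/K}.$$
*Then, with probability at least $1-p$,*
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le Cd^{5/2}H^5\zeta\Big[(C_0/K)^{1/2}+(C_q/K)^{1-1/(2q)}\Big].$$
*Conversely, if $C_0\ge88$ and $22$ divides $K$, every algorithm has expected gap at least $c$ times the bracket on some such instance with $d=12$ and $H=5$.*

The proof is in Appendix B. Up to the prefactor, the sample complexity is
$$C_0\,\epsilon^{-2}+C_q\,\epsilon^{-2q/(2q-1)}.$$
The assumption $\Lambda_h\succeq I+c_1K\,\mathbb E[\phi_h\phi_h^\top]$ of Zhong et al. gives $C_2=d/c_1$. Their guarantee needs order $C_2\epsilon^{-2}$ trajectories, whereas ours needs $C_0\epsilon^{-2}+C_2\epsilon^{-4/3}$.

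**Adaptivity.** PMPP needs no knowledge of the profile and competes with all Markov policies at once, including approximate equilibria. Its guaranteed value is at least $\underline V_1(s_1)$, so it also keeps the PMVI bound (Lemmas A.2 and A.3).

## 5 Necessity: Low Effective Relative Uncertainty

We now show that (4.1) is tight for each profile. The hard games reproduce the given profile in $d$ coordinates. They use eleven further coordinates, which may be covered as well as one likes.

**Definition 5.1.** Let $\mathcal C$ have dimension $d$ and size $K_0$, and let $n\ge1$. Consider a linear MG of dimension $d+11$ and horizon 5, with a compliant process that collects $K=2K_0+22n$ trajectories. This instance *conforms to $\mathcal C$ at level $n$* if:

1. $\phi=(x,z)/\sqrt2$, where $x\in\mathbb R^d$ and $z\in\mathbb R^{11}$ have norm at most 1.
2. $\Lambda_h=\mathrm{diag}(\Lambda_h',\Lambda_h'')$ is nonrandom, and $\Lambda_h''\succeq nI_{11}$.
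3. There is an NE such that, under each unilateral deviation and at each step $h$, the law of $x$ is a mixture of the point mass at 0 and some $P$ with $(P,\Lambda_h')\in\mathcal C$.

Let $\mathrm{Risk}(\mathcal C,n)$ be the minimax expected gap over conforming instances. Let $\mathrm{Risk}_{\mathrm M}(\mathcal C,n)$ be the same quantity for algorithms that output Markov policies, or private mixtures of Markov policies.

**Theorem 5.2.** *For every profile $\mathcal C$ of dimension $d$ and every $n\ge1$,*
$$\mathrm{Risk}(\mathcal C,n)\ge\frac cd\,\mathrm{ERU}(\mathcal C),\qquad \mathrm{Risk}_{\mathrm M}(\mathcal C,n)\ge\frac c{\sqrt d}\,\mathrm{RU}(\mathcal C).$$

**Corollary 5.3** (Minimax rate of every profile). *If $n\ge\mathrm{ERU}(\mathcal C)^{-2}$, then*
$$\frac cd\le\frac{\mathrm{Risk}(\mathcal C,n)}{\mathrm{ERU}(\mathcal C)}\le Cd^{5/2}\log(dK),\qquad \frac c{\sqrt d}\le\frac{\mathrm{Risk}_{\mathrm M}(\mathcal C,n)}{\mathrm{RU}(\mathcal C)}\le Cd\sqrt{\log(dK)}.$$

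Both results are proved in Appendix C.

One may take for $\mathcal C$ the profile of an NE in any game with any dataset. If conforming to this profile guarantees a gap of $\epsilon$, then $\mathrm{ERU}=O(d\epsilon)$, and (4.2) gives $\mathrm{RU}=O(\sqrt{d\epsilon})$. In this sense, every sufficient coverage condition implies low relative uncertainty.

The improvement from RU to ERU also has a computational cost.

**Theorem 5.4.** *Fix $c'\in(0,1]$. Suppose a randomized polynomial-time algorithm takes the feature table, the dataset, and $p$, and outputs policies that can be simulated in polynomial time. Suppose that on every instance, with probability at least $1-p$,*
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le\mathrm{poly}(d,H,\zeta)\cdot\inf_{\text{NE }(\pi^*,\nu^*)}\big(\mathrm{ERU}+\mathrm{RU}^{1+c'}\big)(\mathcal C(\pi^*,\nu^*)).$$
*Then $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix D.

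## 6 Conclusion

For every coverage profile, the minimax gap in offline zero-sum linear MGs is governed by ERU, and by RU when the output must be Markov. Mean coverage lets a learner verify an equilibrium but not find one.

Two limitations remain. The upper and lower bounds differ by polynomial factors in $d$ and $H$, which we have not optimized. The characterization also concerns coverage alone. Further information, such as value gaps, a small policy class, or which steps are poorly covered, may permit smaller errors.

## A Proof of Theorem 3.3

We treat the max-player. For the min-player, the reward $1-r$ has parameter $\mu_h\mathbf 1-\theta_h$, of norm at most $4\sqrt d$, which changes only constants.

Every feature satisfies $\phi^\top\mu_h\mathbf 1=1$, so $\|\mu_h\mathbf 1\|_{\Lambda_h}^2\le K+4d$. Also, $\|U_h-\frac32\Lambda_h^{-1/2}\|_{\rm op}\le d/L\le\eta/2$ and $\Lambda_h^{-1/2}\succeq\eta I$. Hence, for every convex combination $\bar\phi$ of features and every $x\in\mathbb R^d$,
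$$\|\bar\phi\|_{\Lambda_h^{-1}}\ge\eta,\qquad \|x\|_{\Lambda_h^{-1}}\le\|U_hx\|\le2\|x\|_{\Lambda_h^{-1}}.\tag{A.1}$$
In particular, $\Gamma_h\ge\eta$. The proof uses four lemmas.

**Lemma A.1** (Concentration). *With probability at least $1-p/2$, for all $h,\tau,W,\lambda,i$,*
$$\|\theta_h+\mu_h\underline V_{h+1}-w_h\|_{\Lambda_h}\le\beta,\qquad \|(\hat\mu_h-\mu_h)g_{h+1,\lambda}^i\|_{\Lambda_h}\le\beta T,$$
*where $g_{H+1,\lambda}=0$.*

The remaining lemmas hold on this event. Define
$$\iota_h=r_h+\mathbb P_h\underline V_{h+1}-\underline Q_h,\qquad \xi_h=U_h^{-\top}(\theta_h+\mu_h\underline V_{h+1}-w_h).$$

**Lemma A.2** (Baseline). *We have $\iota_h=\kappa_h+\langle y_h,\xi_h\rangle\in[0,2\beta\Gamma_h]$, $\|\xi_h\|\le\beta$, and $|\kappa_h|\le3\beta\Gamma_h$. The vector $\xi$ is a convex combination of the scenarios. For all policies,*
$$V^{\pi,\nu}=\underline V_1(s_1)+\mathbb E_{\pi,\nu}\sum_h(A_h+\iota_h).\tag{A.2}$$
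*Moreover, $V^{\underline\pi,*}\ge\underline V_1(s_1)\ge V^{\pi,*}-4\beta H\,\mathrm{RU}(\mathcal C(\pi))$ for every Markov $\pi$.*

**Lemma A.3** (Promises are kept). $V^{\hat\pi,*}\ge\underline V_1(s_1)+\min_iZ_1^i$.

**Lemma A.4** (A good plan exists). *For every Markov $\pi$ and threshold $\tau$, there are an admissible pair $(\tau,W)$ and $Z\in\mathcal Z_1(s_1)$ such that, for the profile $\mathcal C(\pi)$,*
$$\underline V_1(s_1)+\min_iZ^i\ge V^{\pi,*}-4R\,\mathrm{MU}-8HR\,\mathrm{Tail}_{\tau/2}-50\beta H^2R\,\tau\,\mathrm{RU}.$$

*Proof of Theorem 3.3.* Let $F(t)=t\,\mathrm{RU}+\mathrm{Tail}_t$, so that $F(1)=\mathrm{RU}$. For $t>1$ we have $F(t)\ge F(1)$. For $t<\eta/2$, (A.1) gives $F(t)\ge F(1)/2$. It therefore suffices to prove the bound for each $t\in[\eta/2,1]$.

For such $t$, some threshold $\tau$ lies in $[2t,4t)$. Lemmas A.3 and A.4 and the choice of $Z_1$ give
$$V^{\pi,*}-V^{\hat\pi,*}\le4R\,\mathrm{MU}+200\beta H^2R\,F(t).$$
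Substituting $\beta$ and $R$ completes the proof. ∎

### A.1 Proof of Lemma A.1

For a fixed function $g$,
$$(\hat\mu_h-\mu_h)g=\Lambda_h^{-1}\Big(\sum_k\phi_h^k\big[g(s_{h+1}^k)-(\phi_h^k)^\top\mu_hg\big]-\mu_hg\Big).$$
By compliance, the bracketed terms are bounded martingale differences. Lemma E.1 and Assumption 2.1 give, with probability at least $1-p'$,
$$\|(\hat\mu_h-\mu_h)g\|_{\Lambda_h}\le C\|g\|_\infty\sqrt{d\log(1+K)+\log(1/p')}.\tag{A.3}$$
The same bound, with $\|g\|_\infty$ replaced by 1, holds for $\hat\theta_h-\theta_h$.

The entries of $U_h$ and $w_h$ are multiples of $1/L$, bounded by $2$ and $HK+1$ respectively. The function $\underline V_h$ is determined by $(h,U_h,w_h)$. It therefore lies in a data-independent family of log-cardinality $O(d^2\zeta)$, whose members are bounded by $H$.

Likewise, $g^i_{h,\lambda}/T$ is determined by $(h,U_h,w_h,\tau,W_h/T,\lambda,i)$. It lies in a data-independent family of log-cardinality $O(d^2H\zeta)$, whose members are bounded by 1. Neither count depends on the constant in $\beta$.

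Take a union bound in (A.3) over both families. Rounding $w_h$ adds at most $\sqrt{(1+K)d}/L\le1$ in the $\Lambda_h$ norm. ∎

### A.2 Proof of Lemma A.2

By Lemma A.1 and (A.1), $|\langle\xi_h,U_hx\rangle|\le\beta\|U_hx\|$ for all $x$. Hence $\|\xi_h\|\le\beta$ and $\|\xi\|_1\le H\sqrt d\beta=R$.

The formula for $\iota_h$ follows from the definitions. The number $r_h+\mathbb P_h\underline V_{h+1}$ lies in $[0,H-h+1]$ and exceeds $\phi^\top w_h-\beta\Gamma_h$ by an amount in $[0,2\beta\Gamma_h]$. Clipping preserves this property. This bounds $\iota_h$, and hence $\kappa_h$.

Since $A_h+\iota_h=r_h+\mathbb P_h\underline V_{h+1}-\underline V_h$, identity (A.2) follows by telescoping. Under $\underline\pi$ we have $\mathbb EA_h\ge0$ against any opponent, which gives the first of the last two inequalities. If the min-player uses the minimax strategies of $\underline Q_h$, then $\mathbb EA_h\le0$, which gives the second. ∎

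### A.3 Proof of Lemma A.3

Fix any $\nu$. Set $Z_{H+1}=0$, and let $\bar h$ be the first step at which $Z_h=0$.

On the event $h<\bar h$, condition on the history, on $Z_1,\dots,Z_h$, and on $b_h$. The action $a_h$ still has law $\psi$. Given $a_h$ as well, $\lambda$ and $s_{h+1}$ are independent. Lemma A.1, (3.5), and (3.3) therefore give
$$\mathbb E[c_h^i+Z_{h+1}^i\mid\cdot\,]\ge\mathbb E_{a\sim\psi}\big[c_h^i+(\phi^\top W_h)^i-4\beta T\Gamma_h\big](s_h,a,b_h)\ge Z_h^i.$$
For $h=H$, the first inequality holds because $W_H=0$. Summing over $h<\bar h$ yields $\mathbb E\sum_{h<\bar h}c_h^i\ge Z_1^i$ for every $i$.

Write $\xi=\sum_it_i\xi^i$ as a convex combination. Then
$$\sum_it_ic_h^i=A_h+\alpha_h\iota_h\le A_h+\iota_h.$$
From step $\bar h$ on, the policy is $\underline\pi$, so $A_h+\iota_h$ has nonnegative conditional mean. Now (A.2) gives
$$V^{\hat\pi,\nu}-\underline V_1(s_1)\ge\sum_it_iZ_1^i\ge\min_iZ_1^i.\qquad∎$$

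### A.4 Proof of Lemma A.4

**The plan.** Start from $W_H=0$ and $f_{H+1}=0$, and work backward. Given $W_h$, let $f_h(s)=\chi_h(s,\pi_h(s))$ if this vector has a nonnegative coordinate, and let $f_h(s)=0$ otherwise. In both cases,
$$f_h(s)\ge\chi_h(s,\pi_h(s)).\tag{A.4}$$
For $h\ge2$, set $W_{h-1}=T\cdot\mathrm{rd}(\mu_{h-1}f_h/T)$. The rounding error satisfies
$$\|\phi^\top W_h-\mathbb P_hf_{h+1}\|_\infty\le T\sqrt d/L\le\min\{R\tau,\,T\Gamma_h\}.\tag{A.5}$$

**Boundedness.** Let $M_h=5(H-h+1)R\tau$. We claim that $f_h^i\le M_h$ and $|f_h^i-f_h^j|\le M_h$ for all $i,j$.

Since $\alpha_h\Gamma_h\le\tau$, we have $c_h^i\le A_h+4R\tau$ and $|c_h^i-c_h^j|\le2R\tau$. By (3.1), $\min_b\mathbb E_{a\sim\psi}A_h\le0$ for every $\psi$. Backward induction and (A.5) then give
$$\chi_h^i\le4R\tau+M_{h+1}+R\tau,\qquad |\chi_h^i-\chi_h^j|\le2R\tau+M_{h+1}+2R\tau,$$
which proves the claim.

As $f_h(s)$ always has a nonnegative coordinate, $\|f_h(s)\|_\infty\le T$. Thus $f_h(s)\in\mathcal Z_h(s)$. The entries of $W_{h-1}/T$ are at most $3\sqrt d$ in absolute value, so $W$ is a plan.

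**Admissibility.** The function $f_{h+1}$ may be arbitrarily complex, so we cannot apply concentration to it. Instead we dominate its mean by a mixture of selections.

Fix $h<H$ and $(s,a,b)$. For any probability vector $\lambda'$, choose $\lambda\in\mathcal L$ with $\|\lambda-\lambda'\|_1\le m/L\le\eta/5$. At every state, $\langle\lambda,g_{h+1,\lambda}-f_{h+1}\rangle\ge0$ and $\|g_{h+1,\lambda}-f_{h+1}\|_\infty\le2T$. Hence
$$\langle\lambda',\mathbb P_h(g_{h+1,\lambda}-f_{h+1})\rangle\ge-T\Gamma_h.$$
Apply von Neumann's minimax theorem to the matrix game with rows $\mathcal L$ and columns $[m]$. It provides a distribution $\omega$ with
$$\mathbb E_{\lambda\sim\omega}\mathbb P_hg_{h+1,\lambda}\ge\mathbb P_hf_{h+1}-T\Gamma_h.$$
Lemma A.1 and (A.5) turn this into (3.5), because $\beta+2\le3\beta$.

**Value.** By (A.4) and (A.5),
$$f_h^i(s)\ge\min_b\mathbb E_{a\sim\pi_h(s)}\big[c_h^i+\mathbb P_hf_{h+1}^i-5\beta T\Gamma_h\big].$$
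Let $\nu^i$ play the minimizers. Then $f_1^i(s_1)\ge\mathbb E_{\pi,\nu^i}\sum_h(c_h^i-5\beta T\Gamma_h)$. Since $(1-\alpha_h)\Gamma_h=(\Gamma_h-\tau)_+$,
$$c_h^i=A_h+\alpha_h\big(\iota_h+\langle y_h,\xi_h^i-\xi_h\rangle\big)\ge A_h+\iota_h+\langle y_h,\xi_h^i-\xi_h\rangle-4R(\Gamma_h-\tau)_+.$$

We take expectations and sum over $h$.

- By (A.2), the terms $A_h+\iota_h$ contribute at least $V^{\pi,*}-\underline V_1(s_1)$.
- The inner products contribute at least $-4R\,\mathrm{MU}$, since $\|\mathbb Ey_h\|\le2\,\mathrm{MU}$ and $\sum_h\|\xi_h^i-\xi_h\|\le R+H\beta\le2R$.
- By (A.1), $\mathbb E(\Gamma_h-\tau)_+\le2\,\mathrm{Tail}_{\tau/2}$ and $\mathbb E\Gamma_h\le2\,\mathrm{RU}$.

The lemma follows with $Z=f_1(s_1)$. ∎

## B Proofs for Section 4

*Proof of Proposition 4.2.* Take the one-dimensional profile of size 0 with $P$ uniform on $\{\pm1\}$ and $\Sigma=1$. It has $\mathrm{MU}=0$ and $\mathrm{ERU}=1$. Apply Theorem 5.2. In a conforming instance, only $z$ contributes to the mean feature, so its uncertainty is at most $n^{-1/2}$. For this profile, the games of Appendix C have 13 actions for the max-player and 3 for the min-player. ∎

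**Remark B.1** (Unique equilibria). For each game $G$ of this finite family and each step $h$, give each player a new action. At every state, it acts as that player's step-$h$ equilibrium mixed action in $G$, with averaged features. Tag both new actions with a unit vector $e_{G,h}\in\mathbb R^2$, distinct for distinct $(G,h)$, and tag the old actions with 0.

Append $\varsigma(\mathrm{tag}(a)-\mathrm{tag}(b))$ to the feature. In game $G$ at step $h$, these two coordinates have reward parameter $e_{G,h}$ and do not affect transitions. All old features in this family have norm below 1, so Assumption 2.1 holds for small $\varsigma>0$.

By backward induction, the equilibrium values are unchanged, and the actions indexed by $(G,h)$ form a strict saddle point at every state. The NE is therefore unique. The data are unchanged, while MU and the values used in Lemma C.2 move by $O(\varsigma)$. Hence the impossibility persists.

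*Proof of Proposition 4.3.* Consider lists $w=(w_h)_h$ whose entries are multiples of $1/L$ bounded by $7H\sqrt d$. Put $V_h^w(s)=\min_b\mathbb E_{a\sim\pi_h(s)}\phi^\top w_h$ and $V^w_{H+1}=0$, and keep only lists with $|V_h^w|\le2H$ for all $h$. Since $\pi$ is fixed, (A.3) and a union bound give, with probability at least $1-p$,
$$\|\hat\theta_h-\theta_h+(\hat\mu_h-\mu_h)V_{h+1}^w\|_{\Lambda_h}\le\beta-1\quad\text{for all such }w\text{ and all }h.$$
Call $w$ *consistent* if $\|w_h-\hat\theta_h-\hat\mu_hV_{h+1}^w\|_{\Lambda_h}\le\beta$ for all $h$. Let $\check V$ be the minimum of $V_1^w(s_1)-\eta$ over consistent lists.

The list defined by $w_h=\mathrm{rd}(\theta_h+\mu_hV_{h+1}^w)$ is consistent, and its values are within $H\sqrt d/L\le\eta$ of the best-response values against $\pi$. Thus $\check V\le V^{\pi,*}$.

For any consistent $w$, let $\nu$ play the minimizers that define $V^w$. Telescoping gives
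$$V_1^w(s_1)-V^{\pi,\nu}=\sum_h\big\langle\mathbb E_{\pi,\nu}\phi_h,\ w_h-\theta_h-\mu_hV_{h+1}^w\big\rangle\ge-2\beta H\,\mathrm{MU}.$$
Finally, $\eta\le\mathrm{MU}$ by (A.1). ∎

*Proof of Corollary 4.4.* Let $\delta=\sqrt{C_q/K}$ and $t=\delta^{1-1/q}$. Then $\mathrm{RU}\le\delta$. For finite $q$, $\mathrm{Tail}_t\le\delta^qt^{1-q}=\delta^{2-1/q}$, and for $q=\infty$, $\mathrm{Tail}_t=0$. The upper bound follows from (4.1).

For the converse, let $n=K/22$ and $\delta=\frac12\sqrt{C_q/K}$. Take the one-dimensional profile with $\Sigma=1$ and three laws:

- the point mass at $\frac12\sqrt{C_0/K}$;
- the uniform law on $\{\pm\delta\}$;
- the law with mass $\delta/2$ at each of $\pm\delta^{1-1/q}$ and the rest at 0.

This profile has $\mathrm{RU}=\delta$ and $\mathrm{ERU}\ge\frac12\sqrt{C_0/K}+\delta^{2-1/q}$. Since $n^{-1/2}\le\frac12\sqrt{C_0/K}$, the triangle inequality shows that conforming instances satisfy both hypotheses. Apply Theorem 5.2. ∎

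## C Proof of the Information-Theoretic Lower Bound

We build a family of games from two pairs of the profile. We then check that it conforms, bound the gap on it, and choose its parameters.

### C.1 Construction of the Games

Let $c_0=1/40$. The following ingredients are known to the learner.

- Two pairs $(P_1,\Sigma_1),(P_2,\Sigma_2)\in\mathcal C$, and vectors $v_1,v_2$ with $\|v_j\|_{\Sigma_j}\le c_0$. Write $f(x)=\langle v_1,x\rangle$.
- A function $\gamma$ on the support of $P_1$ with $|f|\le\gamma\le1$. Write $\bar\gamma=\mathbb E_{P_1}\gamma$.
- Distributions $P^+,P^-,P^0$ on the support of $P_2$ such that
$$P_2=\tfrac{\bar\gamma}2(P^++P^-)+(1-\bar\gamma)P^0.\tag{C.1}$$

Let $N=30K$. The unknowns are $\vartheta=(o,u_1,u_2)\in\{1,2\}\times\{\pm1\}^2$ and labels $\ell\in\{\pm1\}^N$.

**States.** The game begins at *start*. The other states are *wait*, *idle*, and:

- challenge states $C_x$, for $x\in\operatorname{supp}P_1$;
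- forced states $F_\sigma$, for $\sigma\in\{-1,0,1\}$;
- decision states $D_{j,i}$, for $j\in[N]$ and $i\in\{\pm1\}$;
- payoff states $Y_x$, for $x\in\operatorname{supp}P_2$.

**Basic laws.** There are eleven basic next-state laws:

- the five point masses $\mathsf{wait}$, $\mathsf{idle}$, and $\mathsf F_\sigma$;
- the law $\mathsf C$ of $C_x$ with $x\sim P_1$;
- the three laws $\mathsf Y_\sigma$ of $Y_x$ with $x\sim P^\sigma$;
- for $\sigma=\pm1$, the law $\mathsf D_\sigma$ of $D_{j,\sigma\ell_j}$ with $j$ uniform.

We write a probability vector $z\in\mathbb R^{11}$ as a formal mixture of these laws, and put $z^\circ=\frac14(\mathsf D_++\mathsf D_-+\mathsf F_++\mathsf F_-)$. Note that $\frac12(\mathsf D_++\mathsf D_-)$ is uniform on the decision states, whatever $\ell$ is.

**Features.** Each player has the *ordinary* actions $\pm1$. For these, $\phi=(x,z)/\sqrt2$ is given by the table.

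| State and actions | $x$ | $z$ |
|---|---|---|
| start, $b=-1$ | $0$ | $\mathsf{idle}$ |
| start, $b=1$, $a=1$ (route 1) | $0$ | $\mathsf C$ |
| start, $b=1$, $a=-1$ (route 2) | $0$ | $\mathsf{wait}$ |
| wait | $0$ | $\mathsf C$ |
| idle | $0$ | $\mathsf{idle}$ |
| $C_x$ | $x$ | $(1-\gamma(x))\mathsf F_0+\gamma(x)\big(\frac14\mathsf F_b+\frac14\mathsf D_{-b}+\frac12z^\circ\big)$ |
| $F_\sigma$ | $0$ | $\mathsf Y_\sigma$ |
| $D_{j,i}$ | $0$ | $\mathsf Y_a$ |
| $Y_x$ | $x$ | $z^\circ$ |

The feature map does not depend on $(\vartheta,\ell)$.

**Transitions and rewards.** At feature $(x,z)/\sqrt2$, set
$$\mathbb P_h=z+\mathbf 1\{h\in\{2,3\}\}\,\frac{u_1f(x)}8(\mathsf D_++\mathsf D_--\mathsf F_+-\mathsf F_-),\qquad r_h=\frac12+\mathbf 1\{h=o+3\}\,u_2\langle v_2,x\rangle.$$
Rewards are Bernoulli and independent of the next state. The transition law is nonnegative because $|f|\le\gamma$ at challenge states and $|f|\le c_0$ everywhere.

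Both expressions are linear in $\phi$, since the entries of $z$ sum to 1. We have $\|\theta_h\|^2\le6$, and $\|\mu_hg\|^2\le23$ for $|g|\le1$. So Assumption 2.1 holds in dimension $d+11$.

Route $j$ visits a challenge state at step $j+1$, a forced or decision state at step $j+2$, and a payoff state at step $j+3$. Let $\sigma$ denote the index of the law $\mathsf Y_\sigma$ from which that payoff state is drawn. We call route $o$ *risky* and the other route *safe*.

### C.2 Dataset Collecting Process

We prescribe $K=2K_0+22n$ features at each step, in two groups.

1. The $2K_0$ features $(\pm x_k,z^\circ)/\sqrt2$. Here $I+\sum_kx_kx_k^\top$ equals $\Sigma_1$ at steps 1–3 and $\Sigma_2$ at steps 4–5.
2. For each standard basis vector $e_i\in\mathbb R^{11}$, $2n$ copies of $(0,e_i)/\sqrt2$.

To collect them along trajectories, give the min-player one extra action, and give the max-player one extra action for each distinct prescribed feature. If both players use extra actions, the feature is the one that the max-player names, at any state. If only one player does, that action behaves as $+1$.

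The experimenter plays predetermined extra actions. All observed rewards and next states are then independent, so the data are compliant.

### C.3 Coverage of the Equilibrium

**Lemma C.1.** *Every game in the family has $V^*=5/2$ and conforms to $\mathcal C$ at level $n$.*

*Proof.* The signs $\pm$ cancel the off-diagonal blocks of $\Lambda_h$. The first block is $\Sigma_1$ at steps 1–3 and $\Sigma_2$ at steps 4–5. The second block is at least $nI$.

Consider the step–state pairs that are idle, or that are reached on the safe route by ordinary actions. There, any action pair containing an ordinary action has mean reward $1/2$ and stays within this set. By backward induction, all ordinary actions are optimal there for both players. At the start, the safe route and the action $b=-1$ therefore form a saddle point of value $5/2$.

Let $(\pi^*,\nu^*)$ play this saddle point at the start and ordinary actions on the set just described. On this set, let $\pi^*$ play $i\ell_j$ at $D_{j,i}$. Elsewhere, use any saddle points of the equilibrium Q-functions. This defines an NE.

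Against $\nu^*$, we have $x=0$ throughout. Under $\pi^*$, a state drawn from $\mathsf D_\sigma$ produces the action $\sigma$. Starting from $C_x$, each of $\sigma=\pm1$ then has probability $\gamma(x)/2$, whatever $b$ and $u_1$ are. By (C.1), the feature at the payoff state has law $P_2$.

So, unless the opponent plays $-1$ at the start, $x$ has law $P_1$ at the challenge step, has law $P_2$ at the payoff step, and is 0 at the other steps. ∎

### C.4 Lower Bound of the Suboptimality

Put $\bar g=\mathbb E_{P_2}\langle v_2,x\rangle$ and $\Delta=\frac12(\mathbb E_{P^+}-\mathbb E_{P^-})\langle v_2,x\rangle$.

**Lemma C.2.** *For every algorithm, some game in the family has expected gap at least*

- *(a) $|\bar g|/8$, if $v_1=0$ and $\gamma\equiv0$;*
- *(b) $\bar\gamma|\Delta|/96$, if $v_1=0$, $\gamma\equiv\frac12$, and the algorithm outputs mixtures of Markov policies;*
- *(c) $\bar\gamma|\Delta|/96$, if $\gamma=|f|$.*

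*Proof.* Draw $\vartheta$ and $\ell$ uniformly and independently.

**Step 1: What the data reveal.** The law of the second group of observations does not depend on $\vartheta$. This group reveals at most $5K$ labels, and the other labels remain independent and uniform.

The first group has a law $Q_\vartheta$ that does not depend on $\ell$. Let $Q_0$ be its law when $u_1=u_2=0$. Bounding each KL divergence by the $\chi^2$ divergence, a perturbed transition contributes at most $f(x)^2/4$, and a perturbed reward contributes at most $4\langle v_2,x\rangle^2$. Thus
$$\mathrm{KL}(Q_\vartheta\|Q_0)\le\|v_1\|_{\Sigma_1}^2+8\|v_2\|_{\Sigma_2}^2\le9c_0^2.$$
Pinsker's inequality gives $\mathrm{TV}(Q_\vartheta,Q_0)\le1/16$. As there are eight values of $\vartheta$, the measure $\min_\vartheta Q_\vartheta$ has mass at least $1/2$.

Now fix the data and the algorithm's randomness, and with them $\hat\pi$. Average the gap over a uniform $\vartheta$ and the unrevealed labels. Since gaps are nonnegative, it suffices to show that this average is at least twice the claimed bound.

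**Step 2: The opponent.** For a map $b:\operatorname{supp}P_1\to\{\pm1\}$, let $\nu_b$ play $b(x)$ at $C_x$ and $+1$ elsewhere. Let $p_j$ be the probability that $\hat\pi$ chooses route $j$, so that $p_1+p_2=1$. On either route, $\sigma\ne0$ with probability $\bar\gamma$. Hence (C.1) gives
$$V^{\hat\pi,\nu_b}=\tfrac52+u_2G(b),\qquad G(b)=p_o\big(\bar g+\Delta\,\mathbb E[\sigma\mid\text{route }o]\big).$$
The number $G(b)$ does not depend on $u_2$, because all earlier rewards have mean $1/2$.

The gap is at least $\max\{0,-u_2G(b),-u_2G(-b)\}$. Let $\bar G$ be the average of $G$ over the unrevealed labels. Fix $(o,u_1)$, and choose $b$ without reference to those labels. Averaging over them and over $u_2$, the gap is at least
$$\tfrac12\max\big\{|\bar G(b)|,\ |\bar G(b)-\bar G(-b)|\big\}.\tag{C.2}$$
In case (a), $\bar G(b)=p_o\bar g$. Averaging over $o$ gives $|\bar g|/4$, as required.

**Step 3: The learner cannot cancel $b$.** Let $M(x,b,D)\in[-1,1]$ be the mean action of $\hat\pi$ at a decision state $D$, given route $o$, the challenge state $C_x$, and the opponent's action $b$ there. Extra actions count as $+1$. The transition out of $C_x$ depends on the history only through $(x,b)$, so $M$ does not depend on $(u_1,u_2,\ell)$.

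Let $\bar M(x,b)$ be the average of $M$ over all decision states. Then
$$\mathbb E[\sigma\mid o,x,b]=\frac{\gamma(x)}4\Big(b+\frac1N\sum_jM(x,b,D_{j,-b\ell_j})\Big)+\frac{\gamma(x)+u_1f(x)}4\bar M(x,b).$$
After averaging over the unrevealed labels, the mean over $j$ is within $5K/N=1/6$ of $\bar M(x,b)$. The difference between $b=1$ and $b=-1$ is therefore within $\gamma(x)/12$ of
$$\Xi_{u_1}(x)=\tfrac14\big[2\gamma(x)+(2\gamma(x)+u_1f(x))\,\upsilon(x)\big],\qquad \upsilon(x)=\bar M(x,1)-\bar M(x,-1).$$
Choose $b(x)$ to be the sign of $\Xi_{u_1}(x)$. This gives
$$|\bar G(b)-\bar G(-b)|\ge p_o|\Delta|\big(\mathbb E_{P_1}|\Xi_{u_1}|-\bar\gamma/12\big).\tag{C.3}$$

In case (b), the policy cannot react to $b$. So $\upsilon=0$ and $\Xi_{u_1}=\gamma/2$.

In case (c), the coefficient $2\gamma+u_1f$ takes the values $\gamma$ and $3\gamma$. Every real $\upsilon$ satisfies
$$|2+\upsilon|+|2+3\upsilon|\ge|2+\upsilon|+|\tfrac23+\upsilon|\ge\tfrac43.$$

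In both cases, the average of $|\Xi_{u_1}|$ over $u_1$ is at least $\gamma/6$. Averaging (C.2) and (C.3) over $(o,u_1)$ gives $\bar\gamma|\Delta|/48$. ∎

### C.5 Proof of Theorem 5.2

Assume $\mathrm{RU}>0$, since otherwise there is nothing to prove.

**The mean term.** Apply Lemma C.2(a) with every $P^\sigma$ equal to $P_2$, and with $v_2$ chosen so that $\bar g=c_0\|\mathbb E_{P_2}x\|_{\Sigma_2^{-1}}$. Taking the supremum over pairs gives
$$\mathrm{Risk}_{\mathrm M}\ge\mathrm{Risk}\ge c_0\,\mathrm{MU}/8.\tag{C.4}$$

**Splitting $P_2$.** For $\rho\in(0,1]$, let
$$\Psi_\rho(P,\Sigma)=\min_{t\ge0}\big\{t\rho+\mathbb E_P(\|x\|_{\Sigma^{-1}}-t)_+\big\},$$
and write $\Psi=\Psi_\rho(P_2,\Sigma_2)$. In this paragraph, expectations are under $P_2$.

Choose $t\ge0$ and a weight $w(x)\in[0,1]$ of mean $\rho$, equal to 1 where $\|x\|_{\Sigma_2^{-1}}>t$ and to 0 where $\|x\|_{\Sigma_2^{-1}}<t$. Then
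$$\mathbb E\big[w\|x\|_{\Sigma_2^{-1}}\big]=t\rho+\mathbb E(\|x\|_{\Sigma_2^{-1}}-t)_+\ge\Psi.$$
By Lemma E.2, after a change of sign if needed, there is $v_2$ with $\|v_2\|_{\Sigma_2}=c_0$ such that $w'=w\,\mathbf 1\{\langle v_2,x\rangle>0\}$ satisfies
$$\mathbb E[w'\langle v_2,x\rangle]\ge\frac{c_0\Psi}{4\sqrt d}.$$
Let $P^-=P_2$. Let $P^+$ have density $1+(w'-\mathbb Ew')/\rho$ with respect to $P_2$; this density lies in $[0,1+1/\rho]$. If $\bar\gamma\le\rho/2$, then $\frac{\bar\gamma}2(2+1/\rho)\le3/4$, so (C.1) defines a distribution $P^0$. Moreover,
$$2\rho\Delta=\mathbb E[w'\langle v_2,x\rangle]-\bar g\,\mathbb Ew'\ge c_0\Big(\frac\Psi{4\sqrt d}-\mathrm{MU}\Big).\tag{C.5}$$

**Markov policies.** If $\mathrm{MU}\ge\mathrm{RU}/(16\sqrt d)$, use (C.4). Otherwise take $\rho=1$, $\gamma\equiv\frac12$, and $v_1=0$. Since $\Psi_1(P,\Sigma)=\mathbb E_P\|x\|_{\Sigma^{-1}}$, we can choose $(P_2,\Sigma_2)$ with $\Psi\ge\mathrm{RU}/2$. Lemma C.2(b) and (C.5) give $\mathrm{Risk}_{\mathrm M}\ge c\,\mathrm{RU}/\sqrt d$.

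**Arbitrary policies.** Let $\rho=\mathrm{RU}$ and $S=\sup_{\mathcal C}\Psi_\rho$. For each pair, the minimizing $t$ is at most $S/\rho$, and the tail term at this $t$ is at most $S$. Hence $\mathrm{Tail}_{S/\rho}\le S$, and so
$$\mathrm{ERU}\le\mathrm{MU}+2S.$$
If $\mathrm{MU}\ge S/(16\sqrt d)$, use (C.4). Otherwise choose $(P_2,\Sigma_2)$ with $\Psi\ge S/2$, and choose $(P_1,\Sigma_1)$ with $\mathbb E_{P_1}\|x\|_{\Sigma_1^{-1}}\ge\rho/2$. Lemma E.2 provides $v_1$ with $\|v_1\|_{\Sigma_1}=c_0$ such that $\gamma=|f|$ satisfies
$$\frac{c_0\rho}{4\sqrt d}\le\bar\gamma\le c_0\rho.$$
Lemma C.2(c) and (C.5) give
$$\mathrm{Risk}\ge\frac1{96}\cdot\frac{c_0}{4\sqrt d}\cdot\frac{c_0S}{32\sqrt d}\ge\frac cd\,\mathrm{ERU}.\qquad∎$$

### C.6 Proof of Corollary 5.3

The lower bounds are Theorem 5.2. For the upper bounds, let $\delta=n^{-1/2}$, and let $\mathcal C'$ be the profile of the NE of a conforming instance. Definition 5.1 gives
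$$\mathrm{MU}(\mathcal C')\le\mathrm{MU}(\mathcal C)+\delta,\quad \mathrm{RU}(\mathcal C')\le\mathrm{RU}(\mathcal C)+\delta,\quad \mathrm{Tail}_{t+\delta}(\mathcal C')\le\mathrm{Tail}_t(\mathcal C).$$
The infimum in ERU may be restricted to $t\le1$, so $\mathrm{ERU}(\mathcal C')\le\mathrm{ERU}(\mathcal C)+4\delta$. By assumption, $\delta\le\mathrm{ERU}(\mathcal C)\le2\,\mathrm{RU}(\mathcal C)$.

Take $p=1/K$, so that the failure event adds at most $5/K\le\delta$ to the expected gap. The first upper bound follows from (4.1). The second follows from Lemma A.2, applied to the Markov baseline policies of both players. ∎

## D Proof of Theorem 5.4

Take a 3-CNF formula. In this appendix, $n$ is its number of variables and $m$ is its number of clauses. Let $1/\delta$ be an integer, chosen below.

**The game.** At the start, the max-player picks a copy $o\in\{1,2\}$, while the min-player either stops or continues. Stopping leads to an absorbing idle state. Otherwise a fair coin selects one of two branches.

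- *Short branch.* An index $J\in[n]$ is drawn uniformly, and the max-player chooses $\sigma\in\{\pm1\}$.
- *Long branch.* For $j=1,\dots,n$, the max-player announces $a_j\in\{\pm1\}$, and the min-player then passes or challenges. A challenge ends the announcements with the commitment $(j,a_j)$. If there is no challenge, the min-player names a clause and the max-player names one of its literals. The commitment is then that variable together with the sign that makes the literal true. After a commitment $(j,s)$, an index $J$ is drawn uniformly. If $J=j$, then $\sigma=s$. Otherwise the max-player chooses $\sigma$.

The outcome $(o,J,\sigma)$ is carried forward to step $H=2n+O(1)$, after which the game moves to idle. A state records the step, copy, branch, and current item, but no earlier announcements. There are thus polynomially many states. Unused actions duplicate a legal one.

Let $x=\delta\sigma e_{o,J}\in\mathbb R^{2n}$ at the final outcome states, and $x=0$ elsewhere. Let $z\in\mathbb R^{\mathcal S}$ be the next-state distribution, and set $\phi=(x,z)/2$. Rewards are Bernoulli with mean $\frac12+\langle u,x\rangle$, where $u$ is one of the $4n$ vectors $\pm\frac12e_{o,j}$. Assumption 2.1 holds with $d=2n+|\mathcal S|$.

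Using extra actions as in Appendix C.2, collect each feature $(0,e_s)/2$ exactly $4\delta^{-4}$ times at every step. Then $\Lambda_h=\mathrm{diag}(I,(1+\delta^{-4})I)$. The data can be sampled in time polynomial in $n$, $m$, and $1/\delta$, and their law does not depend on $u$.

**A satisfying assignment gives coverage.** Suppose $t\in\{\pm1\}^n$ satisfies the formula, and fix $u$. Let $\nu^*$ stop. Let $\pi^*$ choose the copy on which $u$ vanishes, announce $t$, and name true literals. When it is free to choose, let it take $\sigma=t_J$ in the long branch and $\sigma=-t_J$ in the short one.

All mean rewards in that copy are $1/2$. As in Lemma C.1, these choices extend to an NE of value $H/2$. The two branches cancel, so $\mathbb Ex=0$ at each step under every unilateral deviation. Hence $\mathrm{MU}\le\delta^2$. Every feature has uncertainty at most $\delta$, so $\mathrm{RU}\le\delta$ and $\mathrm{ERU}\le2\delta^2$.

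Run the assumed algorithm with $p=1/(8n)$. With probability at least $1/2$, its guarantee holds for all $4n$ values of $u$ at once, with gap at most
$$\epsilon=3\,\mathrm{poly}(d,H,\zeta)\,\delta^{1+c'}.$$
Here $d$ and $H$ do not depend on $\delta$, and $\zeta=O(\log(2nm/\delta))$. So a polynomially large $1/\delta$ ensures $\epsilon\le\delta/(32mn^2)$. Since $V^{\hat\pi,\nu}=H/2+\langle u,\mathbb Ex_H\rangle$, the guarantees imply
$$\|\mathbb E_{\hat\pi,\nu}\,x_H\|_\infty\le2\epsilon\quad\text{for every }\nu.\tag{D.1}$$

**Extracting an assignment.** Let $\nu_0$ continue, never challenge, and name a uniformly random clause. Let $\nu_{j,s}$ do the same, except that it challenges variable $j$ when $a_j=s$.

Fix $o$, and let $E$ be the event that play enters the long branch of copy $o$ and $a_j=s$. Under $\nu_0$, the index $J$ is uniform and independent of $E$. Therefore
$$(\mathbb E_{\nu_{j,s}}-\mathbb E_{\nu_0})[x_H]_{o,j}=\delta\,\mathbb E_{\nu_0}\big[\mathbf 1_E\mathbf 1\{J=j\}(s-\sigma)\big]=2\delta s\Pr\nolimits_{\nu_0}(E,\ J=j,\ \sigma\ne s).$$
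By (D.1), the last probability is at most $2\epsilon/\delta$. Summing over $(o,j,s)$ gives
$$\Pr\nolimits_{\nu_0}(\text{long branch},\ \sigma\ne a_J)\le8n\epsilon/\delta.$$

Suppose the announced assignment falsifies a clause. With probability at least $1/(mn)$, that clause is named and $J$ is the committed variable, which forces $\sigma\ne a_J$. Given the long branch, the announcement therefore fails to satisfy the formula with probability at most $16mn^2\epsilon/\delta\le1/2$.

Simulating $\hat\pi$ against $\nu_0$ on the long branch thus finds a satisfying assignment with overall probability at least $1/4$. The assignment can be checked, so $\mathrm{NP}=\mathrm{RP}$. ∎

## E Technical Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi^k\in\mathbb R^d$ be predictable with $\|\phi^k\|\le1$, and let $\varepsilon^k$ be martingale differences with $|\varepsilon^k|\le B$. Put $\Lambda=I+\sum_{k\le K}\phi^k(\phi^k)^\top$. With probability at least $1-p$,*
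$$\Big\|\sum_{k\le K}\phi^k\varepsilon^k\Big\|_{\Lambda^{-1}}^2\le B^2\big(d\log(1+K)+2\log(1/p)\big).$$

**Lemma E.2.** *For any pair $(P,\Sigma)$ in dimension $d$ and any weight $w\ge0$, some $v$ with $\|v\|_\Sigma=1$ satisfies*
$$\mathbb E_P\big[w\,|\langle v,x\rangle|\big]\ge\frac1{2\sqrt d}\,\mathbb E_P\big[w\,\|x\|_{\Sigma^{-1}}\big].$$

*Proof.* Let $g$ be a standard Gaussian vector, and let $e=g/\|g\|$, which is independent of $\|g\|$. For every $y$,
$$\sqrt{2/\pi}\,\|y\|=\mathbb E|\langle g,y\rangle|=\mathbb E\|g\|\cdot\mathbb E|\langle e,y\rangle|\le\sqrt d\,\mathbb E|\langle e,y\rangle|.$$
Apply this with $y=\Sigma^{-1/2}x$. The random vector $v=\Sigma^{-1/2}e$ satisfies the claimed inequality on average, so some realization satisfies it. ∎
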